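# On the number of least squares solves needed for systems of the form $A^\top Ax=A^\top b+c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a full column rank matrix $A\in\mathbb R^{m\times n}$, one least squares solve gives the solution of $A^\top Ax=A^\top b+c$ when $c=0$. We show that for $c\neq0$ even a number of solves proportional to $n$ does not change the worst-case order of convergence. We consider adaptive randomized methods, in exact arithmetic, that access $A$ only through products with $A$, products with $A^\top$, and a black-box least squares solver for $A$. There are absolute constants $\delta,C>0$ such that, for every $\kappa\ge20$, a method limited to $\delta n$ calls, $k$ of them products with $A^\top$, has relative error at least $\delta e^{-Ck/\kappa}$ with probability at least $9/10$ on some problem with $\kappa(A)\le\kappa$. Consequently, relative error $\varepsilon\le1/2$ in the energy norm takes $\Theta(\min\{n,\kappa\log(1/\varepsilon)\})$ calls, with no assumption relating $n$ to $\kappa$ or $\varepsilon$. The proof rests on a trace inequality for a matrix generalized inverse Gaussian distribution.

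**Key words.** Least squares problems, conjugate gradient method, lower bounds, random matrices.

**AMS subject classifications.** 65F10, 65F20, 68Q17, 60B20.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the cost of solving

$$A^\top Ax=A^\top b+c. \tag{1.1}$$

Calandra, Gratton, Riccietti and Vasseur [4] met this system in penalty function and multilevel Levenberg–Marquardt methods. They observed that, because of $c$, least squares software does not apply directly, and they designed two iterations, CGLS$\epsilon$ and CGLS$I$. In exact arithmetic the second is the conjugate gradient (CG) method for (1.1). Started from zero, it therefore satisfies

$$\frac{\|A(x_k-x)\|}{\|Ax\|}\le 2e^{-2k/\kappa(A)} \tag{1.2}$$

after $k$ products with each of $A$ and $A^\top$.

Their observation leaves room for an indirect use of least squares software. Suppose that a routine returns $A^\dagger u$ exactly for any $u$. Since $x=A^\dagger b+A^\dagger(A^\dagger)^\top c$, only the action of $(A^\dagger)^\top$ is missing. One may hope to build a preconditioner from a batch of solves, and so to improve on (1.2). For square Gaussian matrices this works very well, as we show in section 2.2. We ask whether it can work for all matrices.

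Much is known when only products are allowed. Deterministic lower bounds go back to Nemirovsky and Yudin [12]. For randomized methods, Braverman, Hazan, Simchowitz and Woodworth [2] used the conditional law of a Wishart matrix after adaptive products. Dereziński, Epperly and Meyer [8] proved that a relative residual $\varepsilon$ in a general linear system requires $\Omega(\kappa\log(1/\varepsilon))$ products, in a dimension of order at least $\kappa^6$. Shamir [13] gave a short proof for unrestricted dimension; see also [5]. For constant accuracy, bounds linear in the dimension appear in [15], up to logarithmic factors, and in [9, Theorem 4.1], for Gaussian matrices. The effect of withholding products with the transpose is studied in [8, 10].

None of these bounds allows solves with $A$, and the two main techniques behind them do not settle our question. Arguments based on repeated eigenvalues use a dimension much larger than the number of calls. Gaussian instances have the right dimension, but the solver makes them easy.

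**Contributions.** We prove that, for $\kappa\ge20$, the exponent in (1.2) is optimal up to an absolute factor until the total number of calls reaches a fixed fraction of $n$ (Theorem 3.2). Below this threshold, only the products with $A^\top$ enter the bound. The threshold has the right order, because $n$ products reveal $A$. This determines the complexity of (1.1) in this model, up to constants, in every dimension (Corollary 3.3).

We follow the conditioning strategy of [2], with a different distribution. We also use a device familiar from lower bounds with preprocessing, which is to spread the cost of shared information over many instances [6]. The main new ingredient is the trace inequality of Theorem 5.2.

**Structure.** Section 2 gives two situations in which a solver helps. Section 3 states the results. Section 4 introduces the hard distribution, and section 5 studies it under adaptive products. The lower bound is proved in section 6, and section 7 concludes.

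**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|y\|_H^2=y^*Hy$, and $\kappa(A)=\|A\|\|A^\dagger\|$. We write $e_1$ for the first coordinate vector, $M_{[j]}$ for the leading $j\times j$ block of $M$, and $\preceq$ for the semidefinite order. Complex Gaussian vectors are circularly symmetric about their mean, and a standard complex Gaussian scalar $g$ has $\mathbb E|g|^2=1$.

## 2. Two motivating examples

In this section we describe two cases in which least squares solves are useful for (1.1). The first delimits the model, and the second shows what a hard instance must withstand.

### 2.1. A solver for a bordered matrix

The method CGLS$\epsilon$ appends the row $\epsilon c^\top$ to $A$ and the entry $1/\epsilon$ to $b$. By [4, Lemma 5.2], the resulting least squares solution tends to $x$ as $\epsilon\to0$. One exact solve thus gives any prescribed accuracy if the matrix may be changed by one row. Our results concern a solver for $A$ itself, whose internal data, such as triangular factors, are not available.

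### 2.2. Gaussian matrices

A square Gaussian matrix has condition number of order $n$. With products alone, solving a linear system with such a matrix to a small constant relative error takes $\Omega(n)$ calls [9, Theorem 4.1]. Solves change this.

**Proposition 2.1.** *Let $A\in\mathbb R^{n\times n}$ have independent standard Gaussian entries, and let $1\le s\le n$. With $s$ solves and $k$ products with each of $A$ and $A^\top$, one can compute $x_k$ such that*

$$\|A(x_k-x)\|\le2e^{-ks/(7n)}\|Ax\|$$

*with probability at least $1-2e^{-s^2/(50n)}$.*

*Proof.* Draw an $n\times s$ standard Gaussian matrix $\Gamma$ and compute $X=A^{-1}\Gamma$. Run CG on (1.1), using $I+XX^\top$ as the approximate inverse. The preconditioned matrix is similar to

$$A(I+XX^\top)A^\top=[A,\Gamma][A,\Gamma]^\top.$$

By [7, Theorem II.13], with probability at least $1-2e^{-t^2/2}$ the singular values of $[A,\Gamma]$ lie between $\sqrt{n+s}-\sqrt n-t$ and $\sqrt{n+s}+\sqrt n+t$. For $t=s/(5\sqrt n)$ the ratio of these bounds is at most $14n/s$. The standard CG estimate gives the result. ∎

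Thus $O(\sqrt n\log(1/\varepsilon))$ calls suffice for these matrices. With $s$ a fixed fraction of $n$, only $O(\log(1/\varepsilon))$ products are needed.

## 3. Complexity of the problem

In this section we define the model and state the main results. Let $\mathcal A(m,n,\kappa)$ be the set of real $m\times n$ matrices, $m\ge n$, whose singular values lie in $[1,\kappa]$.

**Definition 3.1.** Let $0\le k\le q$ be integers. A *$(q,k)$-method* receives $m,n,\kappa,b,c$ and accesses $A$ only through the calls

$$v\mapsto Av,\qquad u\mapsto A^\top u,\qquad u\mapsto A^\dagger u .$$

It makes at most $q$ calls, at most $k$ of which are products with $A^\top$, and returns $\hat x\in\mathbb R^n$. Its choices are arbitrary measurable functions of its input, the previous answers and its own random numbers.

For $x\ne0$ we consider the forward error and the energy error,

$$E_2=\frac{\|\hat x-x\|}{\|x\|},\qquad E_A=\frac{\|A(\hat x-x)\|}{\|Ax\|}.$$

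**Theorem 3.2.** *There are absolute constants $\delta\in(0,1)$ and $C>0$ with the following property. For all $m\ge n$ and $\kappa\ge20$, there is a random matrix $A\in\mathcal A(m,n,\kappa)$ such that, for $b=0$ and $c=e_1$, every $(q,k)$-method with $1\le q\le\delta n$ satisfies*

$$\mathbb P\left(\min\{E_2,E_A\}\ge\delta e^{-Ck/\kappa}\right)\ge\frac9{10}.$$

The probability is over both $A$ and the method. By averaging, each method obeys the same bound on some fixed matrix. We prove the theorem in sections 4–6, and first derive a consequence.

**Corollary 3.3.** *Let $\kappa\ge20$ and $0<\varepsilon\le1/2$. Suppose that a $(q,k)$-method achieves $E_A\le\varepsilon$ with probability at least $2/3$ for every $A\in\mathcal A(m,n,\kappa)$ and all $b,c$ with $x\ne0$. Then, for an absolute constant $\delta'>0$,*

$$q\ge\delta'n\qquad\text{or}\qquad k+1\ge\delta'\kappa\log(1/\varepsilon).$$

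*The smallest possible $q$ is $\Theta(\min\{n,\kappa\log(1/\varepsilon)\})$.*

*Proof.* We have $q\ge1$, because for $b=0$ no output has $E_A\le1/2$ for both $A=[I,0]^\top$ and $2A$.

Fix an integer $N$ with $2^{-N}\le\delta$. Take $b=0$ and, starting from zero, perform $6N$ rounds of iterative refinement. In each round, compute the residual of (1.1), apply the method to it, and minimize $\frac12\|Ax\|^2-c^\top x$ along the returned direction. This defines a $(6N(q+3),6N(k+1))$-method.

No round increases $E_A$. Each round multiplies it by at most $\varepsilon$ with conditional probability at least $2/3$. By Markov's inequality for the number of failures, at least $2N$ rounds succeed with probability at least $1/2$. In that case $E_A\le\varepsilon^{2N}\le\delta\varepsilon$.

Theorem 3.2 now forces $6N(q+3)>\delta n$ or $e^{-6NC(k+1)/\kappa}\le\varepsilon$, which proves the alternative. Since $q\ge(k+1)/2$, the lower bound on $q$ follows. The upper bound is attained by CGLS$I$, through (1.2), or by reading the $n$ columns of $A$. ∎

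## 4. A family of random positive definite matrices

In this section we construct the hard instance. We work with complex matrices, for which the relevant integral is elementary, and return to real matrices in section 6.

Let $\Psi,\Phi$ be Hermitian positive definite of order $d$, and let $p\in\mathbb R$. The matrix generalized inverse Gaussian law $\mathcal G_d(p;\Psi,\Phi)$ has density proportional to

$$\det(M)^{p-d}\exp\big(-\operatorname{tr}(\Psi M)-\operatorname{tr}(\Phi M^{-1})\big) \tag{4.1}$$

on the Hermitian positive definite matrices. The measure $\det(M)^{-d}\,dM$ is invariant under inversion and congruence. Hence, if $M$ has this law and $F$ is invertible,

$$M^{-1}\sim\mathcal G_d(-p;\Phi,\Psi),\qquad FMF^*\sim\mathcal G_d(p;F^{-*}\Psi F^{-1},F\Phi F^*). \tag{4.2}$$

### 4.1. Elimination of one variable

The family is closed under Schur complementation; see Butler [3] for the real case. Write

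$$M=\begin{bmatrix}\mu&\mu z^*\\ \mu z&\mu zz^*+M'\end{bmatrix},\qquad L=\begin{bmatrix}-z^*\\ I\end{bmatrix},\qquad M^{-1}=\frac{e_1e_1^*}{\mu}+LM'^{-1}L^*. \tag{4.3}$$

Partition $\Psi$ and $\Phi$ in the same way as $M$.

**Lemma 4.1.** *Let $M\sim\mathcal G_d(p;\Psi,\Phi)$ with $d\ge2$.*

*(i) Given $(\mu,z)$, the law of $M'$ is $\mathcal G_{d-1}(p-1;\Psi_{22},L^*\Phi L)$.*

*(ii) Given $(\mu,M')$, the vector $z$ is complex Gaussian with covariance $(\mu\Psi_{22}+\Phi_{11}M'^{-1})^{-1}$.*

*Proof.* The Jacobian of $(\mu,z,M')\mapsto M$ depends only on $\mu$, and $\det M=\mu\det M'$. Up to sign, the exponent in (4.1) equals

$$\mu\begin{bmatrix}1\\z\end{bmatrix}^*\Psi\begin{bmatrix}1\\z\end{bmatrix}+\operatorname{tr}(\Psi_{22}M')+\frac{\Phi_{11}}\mu+\operatorname{tr}(L^*\Phi LM'^{-1}).$$

The terms containing $M'$ give (i). As a function of $z$, this expression is quadratic with leading part $z^*(\mu\Psi_{22}+\Phi_{11}M'^{-1})z$, which gives (ii). ∎

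### 4.2. The case $p=1/2$

Let $\xi_1,\dots,\xi_d$ be the positive square roots of the eigenvalues of $\Psi\Phi$, and put

$$\tau(\Psi,\Phi)=\sum_i\xi_i=\tau(\Phi,\Psi).$$

Let $Z(\Psi,\Phi)$ be the integral of (4.1) for $p=1/2$. Integrals of this type occur in the generalized Brézin–Gross–Witten model [11], which is known to simplify at half-integer parameters [1]. We derive the formula that we need.

**Lemma 4.2.** *For a constant $C_d>0$ depending only on $d$,*

$$Z(\Psi,\Phi)=C_d\det(\Psi)^{-1/2}\,e^{-2\tau(\Psi,\Phi)}\prod_{i<j}(\xi_i+\xi_j)^{-1}. \tag{4.4}$$

*Proof.* A congruence reduces the claim to $\Psi=I$, $\Phi=\operatorname{diag}(\xi_i^2)$, and produces the factor $\det(\Psi)^{-1/2}$. By continuity we may take the $\xi_i$ distinct. Let $\Delta$ denote the Vandermonde determinant.

Passing to the eigenvalues $\lambda$ and the eigenvectors $U$ of $M$ gives the Jacobian $\Delta(\lambda)^2$. The Harish-Chandra–Itzykson–Zuber formula states that

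$$\int e^{\operatorname{tr}(\operatorname{diag}(\alpha)U\operatorname{diag}(\beta)U^*)}\,dU\ \propto\ \frac{\det(e^{\alpha_i\beta_j})}{\Delta(\alpha)\Delta(\beta)},$$

where $dU$ is Haar measure on the unitary group. We take $\alpha_i=\xi_i^2$ and $\beta_j=-1/\lambda_j$, so that $\Delta(\beta)=\Delta(\lambda)\prod_j\lambda_j^{1-d}$. Expanding the two remaining determinants and integrating, we obtain

$$Z\propto\frac{\det\big(J_{j-1}(\xi_i)\big)_{i,j=1}^d}{\Delta(\xi_1^2,\dots,\xi_d^2)},\qquad J_j(\xi)=\int_0^\infty\lambda^{j-1/2}e^{-\lambda-\xi^2/\lambda}\,d\lambda .$$

Now differentiate the identity

$$\int_0^\infty\lambda^{-1/2}e^{-a\lambda-\xi^2/\lambda}\,d\lambda=\sqrt{\pi/a}\,e^{-2\xi\sqrt a}$$

$j$ times at $a=1$. This shows that $J_j(\xi)$ is $\sqrt\pi e^{-2\xi}$ times a monic polynomial of degree $j$. The numerator is therefore proportional to $e^{-2\sum_i\xi_i}\Delta(\xi)$, and (4.4) follows. ∎

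**Lemma 4.3.** *(i) If $M\sim\mathcal G_d(\frac12;\operatorname{diag}(\xi_i^2),I)$, then $\mathbb EM^{-1}$ is diagonal, with entries*

$$\xi_i+\frac12\sum_{j\ne i}\frac{\xi_i}{\xi_i+\xi_j}.$$

*(ii) If $M\sim\mathcal G_d(\pm\frac12;\Psi,\Phi)$, then $\mathbb E\operatorname{tr}(\Phi M^{-1})=\tau(\Psi,\Phi)+d(d\mp1)/4$.*

*(iii) If $M\sim\mathcal G_d(\frac12;\Psi,\Phi)$ and $d\ge2$, then, in the notation of (4.3),*

$$\mathbb E\,\frac{\Phi_{11}}{\mu}+\mathbb E\,\tau(\Psi_{22},L^*\Phi L)=\tau(\Psi,\Phi).$$

*Proof.* In (i), the mean is diagonal by invariance under diagonal unitary matrices. Its entries are $-\partial\log Z/\partial\Phi_{ii}$ at $\Phi=I$, which we read from (4.4).

For $p=1/2$, the mean in (ii) is $-\partial_a\log Z(\Psi,a\Phi)$ at $a=1$. For $p=-1/2$, it is $-\partial_a\log Z(a\Phi,\Psi)$ at $a=1$, by (4.2). The determinant in (4.4) then contributes an additional $d/2$.

For (iii), take expectations in

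$$\operatorname{tr}(\Phi M^{-1})=\Phi_{11}/\mu+\operatorname{tr}(L^*\Phi LM'^{-1}).$$

Apply (ii) to $M$, and conditionally to $M'$, which has order $d-1$ and parameter $-1/2$. The two constant terms equal $d(d-1)/4$ and cancel. ∎

The next two lemmas give an upper and a lower bound whose quadratic terms will also cancel.

**Lemma 4.4.** *Let $M\sim\mathcal G_d(\frac12;\Psi,\Phi)$, and let $T\ge0$ be an integer with $J=d-2T\ge1$. Then*

$$\mathbb E\operatorname{tr}\big(\Phi_{[d-T]}(M_{[d-T]})^{-1}\big)\le\tau(\Psi,\Phi)+\frac{J(J-1)}4 .$$

*Proof.* We use induction on $T$. The case $T=0$ is Lemma 4.3(ii). For $T\ge1$, eliminate the first variable and put $\Phi'=L^*\Phi L$. Elimination commutes with taking leading blocks, so

$$\operatorname{tr}\big(\Phi_{[d-T]}(M_{[d-T]})^{-1}\big)=\frac{\Phi_{11}}\mu+\operatorname{tr}\big(\Phi'_{[d-T-1]}(M'_{[d-T-1]})^{-1}\big). \tag{4.5}$$

Given $(\mu,z)$, we have $M'^{-1}\sim\mathcal G_{d-1}(\frac12;\Phi',\Psi_{22})$. Eliminate the *last* variable of this inverse. The resulting Schur complement is $(M'_{[d-2]})^{-1}$. By Lemma 4.1(i) and (4.2), given also the eliminated column,

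$$M'_{[d-2]}\sim\mathcal G_{d-2}(\tfrac12;\Psi'',\Phi'_{[d-2]})$$

for a matrix $\Psi''$ determined by the conditioning. Lemma 4.3(iii), applied to each of the two eliminations, gives

$$\mathbb E\,\tau(\Psi'',\Phi'_{[d-2]})\le\mathbb E\,\tau(\Psi_{22},\Phi')=\tau(\Psi,\Phi)-\mathbb E\,\frac{\Phi_{11}}\mu .$$

Since $d-T-1=(d-2)-(T-1)$, the induction hypothesis for $(d-2,T-1)$ applies to the last term of (4.5), with the same $J$. Adding the two terms proves the claim. ∎

**Lemma 4.5.** *Let $M\sim\mathcal G_d(\frac12;\Psi,\Phi)$ with all $\xi_i\ge\omega>0$. Let $0\preceq\Phi_0\preceq\Phi$ and $\operatorname{rank}(\Phi-\Phi_0)\le d-J$, where $J\ge1$. Then*

$$\mathbb E\operatorname{tr}(\Phi_0M^{-1})\ge J\omega+\frac{J(J-1)}4.$$

*Proof.* After a congruence we may assume that $\Phi=I$ and $\Psi=\operatorname{diag}(\xi_i^2)$. The diagonal entries $\alpha_i$ of $\Phi_0$ then lie in $[0,1]$. Their sum $\alpha$ is at least $J$, since $\Phi_0$ has at least $J$ eigenvalues equal to one. By Lemma 4.3(i),

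$$
\begin{aligned}
\mathbb E\operatorname{tr}(\Phi_0M^{-1})&\ge\omega\alpha+\frac12\sum_{i\ne j}\alpha_i\alpha_j\frac{\xi_i}{\xi_i+\xi_j}\\
&=\omega\alpha+\frac14\sum_{i\ne j}\alpha_i\alpha_j\ \ge\ \omega\alpha+\frac{\alpha^2-\alpha}4 .
\end{aligned}
$$

The last expression is increasing for $\alpha\ge1$. ∎

### 4.3. The hard matrix

From now on, fix $0<\omega\le d$ and an integer $T$ with $1\le T<d/2$. Let

$$H\sim\mathcal G_d(\tfrac12;I,\omega^2I),\qquad S=H^{-1/2}\Gamma, \tag{4.6}$$

where $\Gamma$ is a $d\times T$ standard complex Gaussian matrix independent of $H$. Given $H$, the columns of $S$ are Gaussian samples with covariance $H^{-1}$. They will stand in for the least squares solves.

We say that an event holds *with high probability* if its failure probability is bounded by a function of $d$ alone that tends to zero.

**Lemma 4.6.** *With high probability the following event $\Omega$ holds:*

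*(a) the matrices $H$, $\omega^2H^{-1}$ and $\Gamma\Gamma^*$ have norm at most $20d$;*

*(b) at least $d/320$ eigenvalues of $\omega^2H^{-1}$ are at least $d/16$.*

*Proof.* For a unit vector $v$, formula (4.4) gives

$$\mathbb Ee^{\frac34v^*Hv}=\frac{Z(I-\frac34vv^*,\omega^2I)}{Z(I,\omega^2I)}=2e^\omega(4/3)^{d-1}\le2\cdot4^d .$$

For $\omega^2H^{-1}$ the corresponding mean is half as large, and for $\Gamma\Gamma^*$ it is $4^T$.

The unit sphere of $\mathbb C^d$ has a $1/4$-net of at most $81^d$ points. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net [14, Lemmas 5.2 and 5.4]. Each bound in (a) therefore fails with probability at most $2\cdot324^de^{-15d/2}\le2\cdot5^{-d}$.

Next, (4.4) gives

$$\mathbb Ee^{-\omega^2\operatorname{tr}H^{-1}}=\frac{Z(I,2\omega^2I)}{Z(I,\omega^2I)}\le2^{-d(d-1)/4}.$$

Since $(\log2)/4>1/8$, we have $\omega^2\operatorname{tr}H^{-1}\ge d^2/8$ with high probability. The eigenvalues below $d/16$ contribute at most $d^2/16$ to this trace. By (a), each of the others contributes at most $20d$. This proves (b). ∎

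## 5. Adaptive products in the presence of samples

In this section we study what can be learned about $H^{-1}$ from $S$ and from $T$ products with $H$.

A *strategy* chooses orthonormal vectors $v_1,\dots,v_T$, where $v_{t+1}$ is a measurable function of

$$\mathcal F_t=(S,Hv_1,\dots,Hv_t).$$

Auxiliary randomness independent of $(H,S)$ is allowed, and we condition on it throughout this section. Put $V_t=[v_1,\dots,v_t]$ and $\mathcal V_t=\operatorname{range}(V_t)$. Complete $V_t$ to a unitary matrix $[V_t,U_t]$ determined by $\mathcal F_t$, and define

$$L_t=U_t-V_t(V_t^*HV_t)^{-1}V_t^*HU_t,\qquad M_t=L_t^*HL_t .$$

The matrix $L_t$ is determined by $\mathcal F_t$, and its range is the $H$-orthogonal complement of $\mathcal V_t$. We have

$$H=HV_t(V_t^*HV_t)^{-1}V_t^*H+U_tM_tU_t^*, \tag{5.1}$$

$$D_t:=H^{-1}-V_t(V_t^*HV_t)^{-1}V_t^*=L_tM_t^{-1}L_t^*. \tag{5.2}$$

### 5.1. The conditional law

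**Lemma 5.1.** *Given $\mathcal F_t$, the law of $M_t$ is $\mathcal G_{d-t}(\frac12+T-t;\Psi_t,\Phi_t)$, where*

$$\Psi_t=U_t^*(I+SS^*)U_t\succeq I,\qquad \Phi_t=\omega^2L_t^*L_t\succeq\omega^2I .$$

*Proof.* The density of $S$ given $H$ is proportional to $\det(H)^Te^{-\operatorname{tr}(SS^*H)}$. Bayes' rule gives the case $t=0$.

By (4.2), the statement does not depend on the choice of $U_t$. For the induction step we may thus take $U_t=[v_{t+1},U_{t+1}]$. By (5.1), given $\mathcal F_t$, observing $Hv_{t+1}$ is equivalent to observing the first column of $M_t$. Apply Lemma 4.1(i) to $M_t$, with $L$ as in (4.3).

The columns of $L_tL$ are $H$-orthogonal to $\mathcal V_{t+1}$, and they agree with those of $U_{t+1}$ modulo $\mathcal V_{t+1}$. Hence $L_tL=L_{t+1}$, and the Schur complement is $M_{t+1}$. This proves the step. Finally, $L_t^*L_t\succeq I$ because $U_t^*L_t=I$. ∎

Each sample raises the parameter $p$ by one, and each product lowers it by one. At time $T$ we are therefore back in the explicit case $p=1/2$.

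### 5.2. A trace inequality

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(S)^\perp$. Orthonormalize $v_1,\dots,v_T$ successively in the $H$-inner product to obtain $w_1,\dots,w_T$, and put

$$\rho_t=\omega^2\|\Pi w_t\|^2 .$$

A large $\rho_t$ means that step $t$ has found a direction of small Rayleigh quotient away from the samples.

**Theorem 5.2.** *Every strategy satisfies $\ \mathbb E\sum_{t=1}^T\rho_t\le2T\omega$.*

*Proof.* Put $J=d-2T$. Since $\sum_tw_tw_t^*=H^{-1}-D_T$,

$$\sum_{t=1}^T\rho_t=\omega^2\operatorname{tr}(\Pi H^{-1})-\omega^2\operatorname{tr}(\Pi D_T).$$

Let $Y$ be an orthonormal basis of $\operatorname{range}(\Gamma)^\perp$, chosen as a function of $\Gamma$. The columns of $H^{1/2}Y$ span $\operatorname{range}(S)^\perp$. Hence

$$\Pi=H^{1/2}Y(Y^*HY)^{-1}Y^*H^{1/2},\qquad\operatorname{tr}(\Pi H^{-1})=\operatorname{tr}\big((Y^*HY)^{-1}\big).$$

The matrix $H$ is unitarily invariant and independent of $Y$, so $Y^*HY$ has the law of $H_{[d-T]}$. Lemma 4.4 gives

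$$\omega^2\,\mathbb E\operatorname{tr}(\Pi H^{-1})\le d\omega+J(J-1)/4. \tag{5.3}$$

By (5.2), $\omega^2\operatorname{tr}(\Pi D_T)=\operatorname{tr}(\widetilde\Phi M_T^{-1})$ with $\widetilde\Phi=\omega^2L_T^*\Pi L_T$. This matrix is determined by $\mathcal F_T$. It satisfies $0\preceq\widetilde\Phi\preceq\Phi_T$, and $\Phi_T-\widetilde\Phi$ has rank at most $T=(d-T)-J$. The eigenvalues of $\Psi_T\Phi_T$ are at least $\omega^2$. Lemmas 5.1 and 4.5, applied conditionally on $\mathcal F_T$, give

$$\omega^2\,\mathbb E\operatorname{tr}(\Pi D_T)\ge J\omega+J(J-1)/4. \tag{5.4}$$

Subtracting (5.4) from (5.3) leaves $(d-J)\omega=2T\omega$. ∎

### 5.3. Decay of the error

We now show that the error in solving a system with $H$ can decrease substantially only when $\sum\rho_t$ is large. Fix a unit vector $f$, and put

$$y=H^{-1}f,\qquad h_t=D_tf,\qquad\mathcal E_t=f^*D_tf=\|h_t\|_H^2,\qquad\gamma=10^{-6}.$$

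The vector $h_t$ is the error of the best approximation to $y$ from $\mathcal V_t$ in the $H$-norm.

We use the following estimate. Let $\zeta$ be a complex Gaussian vector with any mean, whose covariance has at least $d/640$ eigenvalues not smaller than $\sigma^2$. Diagonalizing the covariance gives $\mathbb Ee^{-\|\zeta\|^2/\sigma^2}\le2^{-d/640}$. Hence

$$\mathbb P\big(\|\zeta\|^2\le\sigma^2d/1280\big)\le e^{d/1280}\,2^{-d/640}\le e^{-d/4000}. \tag{5.5}$$

**Lemma 5.3.** *Let $T\le d/2000$. With high probability, for all $0\le t<T$,*

$$\omega^2\operatorname{dist}\big(y,\operatorname{range}(S)+\mathcal V_{t+1}\big)^2\ge\gamma d\,\mathcal E_t. \tag{5.6}$$

*Proof.* Fix $t$ and condition on $\mathcal F_t$. This determines $\mathcal W=\operatorname{range}(S)+\mathcal V_{t+1}$, which has dimension at most $2T$. Since $y-h_t\in\mathcal V_t$, the distance in (5.6) equals $\operatorname{dist}(h_t,\mathcal W)$.

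Factor $L_t=WF$, where $F$ is square, $W$ has orthonormal columns, and $W^*f=\beta e_1$ with $\beta\ge0$. If $\beta=0$, then $\mathcal E_t=0$ and (5.6) holds. Otherwise put

$$N=\omega^2FM_t^{-1}F^*,\qquad\Theta=\omega^2F\Psi_tF^*.$$

Then $\omega^2D_t=WNW^*$. By Lemma 5.1 and (4.2), $N$ has law $\mathcal G_{d-t}(t-T-\frac12;I,\Theta)$. Decompose $N$ into $(\mu,z,N')$ as in (4.3). We find $\mathcal E_t=\beta^2\mu/\omega^2$ and

$$\frac{\omega h_t}{\sqrt{\mathcal E_t}}=\zeta:=\sqrt\mu\,W\begin{bmatrix}1\\z\end{bmatrix}.$$

So (5.6) says that $\operatorname{dist}(\zeta,\mathcal W)^2\ge\gamma d$. By Lemma 4.1(ii), given $(\mathcal F_t,\mu,N')$, the vector $\sqrt\mu z$ is Gaussian with covariance

$$\Sigma=\big(I+(\Theta_{11}/\mu)N'^{-1}\big)^{-1}.$$

Let $\mathcal B_t$ be the event that at least $d/320-T$ eigenvalues of $\Sigma$ are at least $1/641$. This event is determined by $(\mathcal F_t,\mu,N')$. We claim that $\Omega\subseteq\mathcal B_t$.

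First, $N^{-1}\Theta$ is similar to $M_t\Psi_t$, and $U_tM_tU_t^*\preceq H$ by (5.1). Thus, on $\Omega$,

$$\frac{\Theta_{11}}\mu\le\lambda_{\max}(M_t\Psi_t)\le\lambda_{\max}\big(H(I+SS^*)\big)=\|H+\Gamma\Gamma^*\|\le40d .$$

Second,

$$\omega^2H^{-1}-W\begin{bmatrix}0&0\\0&N'\end{bmatrix}W^*=\omega^2V_t(V_t^*HV_t)^{-1}V_t^*+\zeta\zeta^*$$

has rank at most $t+1\le T$. So, on $\Omega$, at least $d/320-T$ eigenvalues of $N'$ are at least $d/16$. The corresponding eigenvalues of $\Sigma$ are at least $1/(1+40\cdot16)$. This proves the claim.

On $\mathcal B_t$, the projection of $\zeta$ onto $\mathcal W^\perp$ is conditionally Gaussian. Its covariance has at least $d/320-3T\ge d/640$ eigenvalues not smaller than $1/641$. Since $\gamma<1/(641\cdot1280)$, estimate (5.5) shows that $\mathcal B_t$ holds and (5.6) fails with probability at most $e^{-d/4000}$. The total failure probability is at most $\mathbb P(\Omega^c)+de^{-d/4000}$. ∎

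**Lemma 5.4.** *Assume that $\Omega$ holds and that (5.6) holds for all $t<T$. Let $0\le a<a'\le T$ and*

$$\ell=\frac4{\gamma d}\sum_{a<t\le a'}\rho_t .$$

*Then every $\hat y\in\mathcal V_{a'}$ satisfies*

$$\min\left\{\frac{\|\hat y-y\|^2}{\|y\|^2},\frac{\|\hat y-y\|_H^2}{\|y\|_H^2}\right\}\ge\Big(\frac\gamma{40}\Big)^{2\ell+2}\frac{\mathcal E_a}{\mathcal E_0}.$$

*Proof.* We may assume that $\mathcal E_a>0$. On $\Omega$, every vector $h$ satisfies

$$\omega^2\|h\|^2\le20d\,\|h\|_H^2. \tag{5.7}$$

Since $\|h_{t+1}\|\ge\operatorname{dist}(y,\mathcal V_{t+1})$, relations (5.6) and (5.7) limit the progress of a single step:

$$\mathcal E_{t+1}\ge(\gamma/20)\,\mathcal E_t. \tag{5.8}$$

Suppose that $a\le t<t'\le a'$ and $\mathcal E_{t'}\le(\gamma/80)\mathcal E_t$. By (5.6) and (5.7),

$$\omega\|\Pi h_t\|\ge\sqrt{\gamma d\,\mathcal E_t},\qquad\omega\|\Pi h_{t'}\|\le\tfrac12\sqrt{\gamma d\,\mathcal E_t}.$$

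Moreover, $h_t-h_{t'}=\sum_{t<i\le t'}(w_i^*f)w_i$, and $\sum_{t<i\le t'}|w_i^*f|^2=\mathcal E_t-\mathcal E_{t'}$. The Cauchy–Schwarz inequality gives

$$\frac{\gamma d}4\,\mathcal E_t\le\omega^2\|\Pi(h_t-h_{t'})\|^2\le\mathcal E_t\sum_{t<i\le t'}\rho_i. \tag{5.9}$$

Divide the steps from $a$ to $a'$ into consecutive stages. A stage ends as soon as $\mathcal E$ is at most $\gamma/80$ times its value at the start of that stage. By (5.9), at most $\ell$ stages are completed. By (5.8), a completed stage multiplies $\mathcal E$ by at least $(\gamma/80)(\gamma/20)=(\gamma/40)^2$. A final incomplete stage multiplies it by at least $\gamma/80$. Therefore

$$\mathcal E_{a'}\ge(\gamma/80)(\gamma/40)^{2\ell}\,\mathcal E_a.$$

The squared relative error of $\hat y$ in the $H$-norm is at least $\mathcal E_{a'}/\mathcal E_0$. For the Euclidean norm, (5.6) at $t=a'-1$ gives $\omega^2\|\hat y-y\|^2\ge\gamma d\,\mathcal E_{a'}$, while (5.7) gives $\omega^2\|y\|^2\le20d\,\mathcal E_0$. Both squared errors are thus at least $(\gamma/20)\mathcal E_{a'}/\mathcal E_0$, and the result follows. ∎

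## 6. Proof of the lower bound

In this section we prove Theorem 3.2. Take

$$d=\lfloor n/2\rfloor,\qquad\omega=20d/\kappa\le d,\qquad B=QH^{1/2}R,$$

where $H$ is as in (4.6) and $Q,R$ are Haar unitary matrices, all three independent.

View $(\sqrt{20d}/\omega)B$ as a real matrix of order $2d$. If $n$ is odd, append a diagonal entry equal to one. Then append $m-n$ zero rows, and call the result $A$. When

$$\|H\|\le20d\quad\text{and}\quad\|\omega^2H^{-1}\|\le20d, \tag{6.1}$$

we have $A\in\mathcal A(m,n,\kappa)$. We first work without conditioning on (6.1), stopping the method if it would exceed its budget.

The three calls amount to applying $B$, $B^*$ and $B^{-1}$. The known scaling does not affect relative errors. The appended coordinate of $x$ is zero, so deleting it from $\hat x$ cannot increase either error. It is therefore enough to consider the complex system $B^*Bx=e_1$.

With $f=Re_1$ and $y=H^{-1}f$, we have $Rx=y$. The errors $E_2$ and $E_A$ become the relative errors of $R\hat x$, as an approximation to $y$, in the Euclidean norm and the $H$-norm.

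Put $s=q+1$ and $T=3s$. If $1\le q\le\delta n$ with $\delta$ small enough, then $T\le d/2000$, and $d$ exceeds any prescribed absolute constant.

### 6.1. Simulation of a method

Let $G$ be a $d\times s$ standard complex Gaussian matrix independent of $(H,\Gamma)$. We call the columns of $G$, together with the first $s$ columns of $S$, the *pool*.

**Lemma 6.1.** *Suppose that the action of $H$ is known on a subspace $\mathcal V$ containing the pool. Draw a uniform unit vector $f$ independently of everything so far. Using fresh random numbers, and enlarging $\mathcal V$ by at most $k+1$ products with $H$, one can compute $\hat y\in\mathcal V$ such that $(H,f,\hat y)$ has the law of $(H,Re_1,R\hat x)$.*

*Proof.* We use the standard sequential generation of a Haar unitary matrix; compare [8, Theorem 3.1]. Suppose that its restriction to a subspace has been revealed. By invariance of Haar measure, the image of a unit vector orthogonal to that subspace is uniform on the unit sphere orthogonal to the known image. It can thus be generated by orthonormalizing a fresh Gaussian vector. The same holds for the inverse matrix, and the arguments may be chosen adaptively.

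We generate $Q$ and $R$ in this way, conditionally on $H$. Let $\mathcal Y$ be the subspace on which $R^*$ has been revealed, and $\mathcal X$ the subspace on which $QH^{1/2}$ has been revealed. We maintain the inclusion

$$\mathcal X+\mathcal Y\subseteq\mathcal V.$$

Initially, add $f$ to $\mathcal V$ with one product, and set $Re_1=f$, $\mathcal Y=\operatorname{span}(f)$ and $\mathcal X=\{0\}$. The following four operations preserve the inclusion and need no new product with $H$.

1. *Apply $R$ to any vector.* If a new direction is needed, orthonormalize the next unused column of $G$ against $\mathcal Y$. The result lies in $\mathcal V$.
2. *Apply $R^*$ to a vector of $\mathcal V$.* If a new direction is needed, use a fresh auxiliary Gaussian vector.
3. *Apply $H^{-1/2}Q^*$ to any vector.* If a new direction is needed, orthonormalize the next unused column of $\Gamma$ against $H^{1/2}\mathcal X$. After multiplication by $H^{-1/2}$, this is the $H$-orthonormalization of the corresponding column of $S$ against $\mathcal X$. It involves only vectors of $\mathcal V$, so it can be computed, and the result lies in $\mathcal V$.
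4. *Apply $QH^{1/2}$ to a vector of $\mathcal V$.* Compute its $H$-orthogonal decomposition with respect to $\mathcal X$, and the $H$-norm of the new component. Generate the image of that component from a fresh auxiliary Gaussian vector.

A product with $B$ is operation 1 followed by operation 4. A solve with $B$ is operation 3 followed by operation 2. For a transposed product, write

$$B^*u=R^*H\big(H^{-1/2}Q^*u\big).$$

Operation 3 returns a vector $v\in\mathcal V$, so $Hv$ is already known. We add $Hv$ to $\mathcal V$, at the cost of one product with $H$, and apply operation 2.

At the end, operation 1 gives $\hat y=R\hat x\in\mathcal V$. At most $s$ columns of each of $G$ and $S$ are used. Given $H$, each new column of $G$ or $\Gamma$ is independent of all the vectors computed earlier in this run. The simulation therefore has the required law. ∎

### 6.2. Sharing the pool among several runs

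*Proof of Theorem 3.2.* Let $K=k+1\le s$ and $r=\lfloor s/K\rfloor\ge s/(2K)$. We define a strategy in the sense of section 5.

Its first $2s$ products determine $H$ on the pool. It then performs the simulation of Lemma 6.1 $r$ times. All runs use the same pool, each starting again from its first columns. Each run has its own vector $f$, its own auxiliary random numbers and its own matrices $Q,R$. We pad with arbitrary new directions, so that each run takes exactly $K$ steps and the total is $T=3s$.

The runs are dependent. However, the vectors computed in a run do not depend on how earlier runs enlarged $\mathcal V$. Each run therefore has the law stated in Lemma 6.1.

By Theorem 5.2, there is a deterministic choice of one run, occupying the steps $a<t\le a+K$, for which

$$\mathbb E\sum_{a<t\le a+K}\rho_t\le\frac{2T\omega}r\le12K\omega .$$

Fix this run and its vector $f$. By Markov's inequality, with probability at least $19/20$ the number $\ell$ of Lemma 5.4 satisfies

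$$\ell\le\frac{4\cdot240K\omega}{\gamma d}=\frac{19200\,(k+1)}{\gamma\kappa}. \tag{6.2}$$

We next check that the earlier steps have made little progress on this $f$. The matrix $H^{-1}-D_a$ has rank at most $T$. So, on $\Omega$, at least $d/640$ eigenvalues of $\omega^2D_a$ are at least $d/16$.

Write $f=g/\|g\|$, with $g$ a standard complex Gaussian vector independent of $(H,\Gamma,D_a)$. By (5.5), with high probability the projection of $g$ onto the corresponding eigenvectors has squared norm at least $d/1280$. Also $\|g\|^2\le2d$ with probability at least $1-1/d$. Since $\omega^2\mathcal E_0\le20d$ on $\Omega$, we obtain with high probability

$$\omega^2\mathcal E_a\ge\frac d{16\cdot2560}\ge20\gamma d\ge\gamma\,\omega^2\mathcal E_0. \tag{6.3}$$

Lemma 5.3 applies to $f$ after conditioning on all the auxiliary randomness, including $G$ and the right-hand sides of all runs. For $d$ large enough, $\Omega$, (5.6), (6.2) and (6.3) therefore hold together with probability at least $9/10$. On this event, Lemma 5.4 shows that both relative errors of $\hat y$ are at least

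$$\sqrt\gamma\,\Big(\frac\gamma{40}\Big)^{1+19200(k+1)/(\gamma\kappa)}\ge\delta e^{-Ck/\kappa},$$

for suitable absolute constants $\delta$ and $C$. Here we used $\kappa\ge20$.

By Lemma 6.1, in the original problem (6.1) and the error bound hold together with probability at least $9/10$. Conditioning on (6.1) can only increase this probability. The conditional law of $A$ is supported on $\mathcal A(m,n,\kappa)$ and does not depend on the method, which completes the proof. ∎

## 7. Conclusions

We have determined how much an exact black-box least squares solver for $A$ can contribute to the solution of (1.1). In exact arithmetic, and in the worst case over $\mathcal A(m,n,\kappa)$ with $\kappa\ge20$, the findings are as follows.

- A method with at most $\delta n$ calls cannot improve the exponent of CGLS$I$ by more than an absolute factor, even when only its products with $A^\top$ are counted.
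- Energy error $\varepsilon\le1/2$ costs $\Theta(\min\{n,\kappa\log(1/\varepsilon)\})$ calls, whereas the case $c=0$ costs one call.
- The row that CGLS$\epsilon$ appends to $A$ is essential for a reduction to a few least squares solves.

The constants in our proof are very poor, so the results concern orders of growth. We have not determined the best convergence factor attainable with $\theta n$ solves for a given $\theta\in(0,1)$.
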